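# On local bounds for the smallest eigenvalue of the Gram matrix in physics-informed neural networks for the Poisson equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jin and Wu bounded the smallest eigenvalue $\lambda$ of the infinite-width Gram matrix of two-layer RePU networks for the Poisson equation by examining one or two sampling points at a time. We determine how much any fixed number of points can reveal. Let $\Lambda_k$ be the least eigenvalue among the principal submatrices of order at most $k$. For dimension $d\ge3$, RePU order $s\ge3$ and $k$ above a threshold depending only on $d$ and $s$, we prove that $c\Lambda_k^{\theta}\le\lambda\le\Lambda_k$, and we find the optimal exponent $\theta$. No separation is assumed, and $c$ does not depend on the number of points. Without bias, on a bounded smooth domain whose closure lies in an open half-space bounded by a hyperplane through the origin, $\theta=2+\frac{2}{2s-5}$ for $s\ge4$ and $\theta=\min\{5,\frac{d+5}2\}$ for $s=3$. With bias, on any bounded smooth domain, $\theta$ is explicit and lies strictly between $1$ and $2$. Neither exponent improves for larger fixed $k$. The second result follows from a sharp theorem on Sobolev kernel matrices.

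## 1. Introduction

Physics-informed neural networks (PINNs) [18] solve a PDE by minimizing the residual and the boundary misfit at finitely many sampling points. For very wide networks, the training dynamics is close to a linear system. Its matrix is the Gram matrix of the differential neural tangent kernel (DNTK), the counterpart for PINNs of the neural tangent kernel [11]; see [12, 21]. The smallest eigenvalue $\lambda$ of this matrix is the slowest decay rate of the residual, and it enters the width requirements of convergence theorems [9, 15].

Jin and Wu [12] estimated $\lambda$ for the Poisson equation with a Dirichlet condition, using two-layer networks without bias and the rectified power unit (RePU) of order $s$. For $N$ points of comparable norms whose directions are $\delta$-separated, their lower bound has order $\delta^{4s+4}N^{-(4s+4)/(d-2)}$. Their upper bound comes from test vectors with one or two nonzero entries, which detect a point near the origin or a close pair. Thus both bounds examine at most two points at a time, and they are far apart. One may hope to close the gap by examining three, four or any fixed number of points.

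In this work, we determine how far this can go. Let $\Lambda_k$ be the best upper bound on $\lambda$ given by test vectors with at most $k$ nonzero entries. For $d,s\ge3$ and $k\ge k_0(d,s)$, we show that $\Lambda_k$ determines $\lambda$ up to a power, uniformly over all sampling sets, and we identify the optimal power. Theorem 1 treats networks without bias on domains contained in a half-space. Theorem 3 treats networks with bias on arbitrary bounded smooth domains. For $d=3$ and $s=4$, for instance,
$$
\lambda\ge c\Lambda_k^{8/3}\quad\text{without bias},\qquad \lambda\ge c\Lambda_k^{11/9}\quad\text{with bias},
$$
and neither exponent can be lowered for any fixed $k$. So the Gram matrix can be nearly singular for reasons that no bounded group of points exhibits, but the size of this effect is limited. Without bias, the worst case comes from the coupling of the interior and boundary operators. With bias, the two operators decouple and the question becomes one about Sobolev kernel matrices, which Theorem 2 settles for every dimension and every non-integer Hölder order.

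We now compare with earlier work. Bounds in terms of the separation distance are classical for radial basis function interpolation [16, 19] and collocation [22]. Karhadkar et al. [13] proved such bounds for the ReLU tangent kernel. Lyu [15] recently gave rank criteria for the positivity of PINN Gram matrices with analytic activations, and a lower bound based on finitely many values of the network parameters. Kernel matrices on a single shrinking cluster of fixed size are studied in [3, 5]. We are not aware of an earlier sharp comparison between $\lambda$ and $\Lambda_k$ for these matrices.

The closest mathematical results belong to Whitney extension theory. Fefferman's finiteness principle [6, 7, 20] states that subsets of bounded size determine the least Hölder norm of an interpolant up to a constant. We use this theorem, and we borrow from its proof the idea of a variable length scale. Fefferman, Israel and Luli [8] showed that bounded Sobolev extension operators cannot always have bounded depth. In their example, many points on a curve jointly constrain a gradient that a few points leave free. Our example for Theorem 2 uses the same mechanism, but produces a loss that is a power of the eigenvalue and matches a general lower bound.

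Section 2 defines the Gram matrix, Section 3 states the results, and Section 4 contains the proofs. The constants $c,C>0$ may depend on $d,s,\Omega$ and the bias weight, or on $m,\nu$ in Theorem 2. They never depend on the points, on $N$ or on $k$. We write $A\asymp B$ if $cA\le B\le CA$, and $|\cdot|$ denotes the Euclidean norm.

## 2. The DNTK and the infinite Gram matrix

### 2.1. Differential neural tangent kernel

Let $s\ge3$ be an integer and $\sigma_s(t)=\max\{t,0\}^s$. Consider the network
$$
f(x)=d_1^{-1/2}W^{(2)}\sigma_s\big(W^{(1)}x+\gamma b^{(1)}\big),\qquad x\in\mathbb R^d,
$$
with independent standard Gaussian parameters. For $\gamma=0$, its tangent kernel converges as $d_1\to\infty$ to
$$
K_d(x,y)=\mathbb E_{u\sim\mathcal N(0,I_d)}\big[\sigma_s(u^\top x)\sigma_s(u^\top y)+x^\top y\,\sigma_s'(u^\top x)\sigma_s'(u^\top y)\big].
$$
For $\gamma>0$, the limit is $K_{d+1}((x,\gamma),(y,\gamma))$. The formula in [12] also contains the constant $\gamma^2$. This term only changes the norm of the reproducing kernel Hilbert space (RKHS) to an equivalent one, so it affects nothing below. The DNTK is obtained by applying differential operators to the two arguments of the kernel.

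### 2.2. Gram matrix and local eigenvalues

Let $\Omega\subset\mathbb R^d$ be a bounded domain with smooth boundary. Let $X=X_I\sqcup X_B$ consist of $N$ points, with $X_I\subset\Omega$ and $X_B\subset\partial\Omega$. For the Poisson equation with a Dirichlet condition, put $\ell_i(f)=\Delta f(x_i)$ for $x_i\in X_I$ and $\ell_i(f)=f(x_i)$ for $x_i\in X_B$. The infinite DNTK matrix $\Theta(X)$ is the Gram matrix of these functionals in the dual of the RKHS. As in [12], we omit the loss weights.

For any finite family $Z=\{\ell_i\}$ of bounded functionals on a Hilbert space $\mathcal H$, let $\lambda(Z)$ be the smallest eigenvalue of its Gram matrix. Then
$$
\lambda(Z)^{1/2}=\min_{|w|=1}\Big\|\sum_i w_i\ell_i\Big\|_{\mathcal H^*},\qquad
\lambda(Z)^{-1/2}=\sup_{|a|=1}\inf\{\|F\|_{\mathcal H}:\ell_i(F)=a_i\ \text{for all } i\}. \tag{1}
$$
We identify sampling points with their functionals, so $\lambda(X)=\lambda_{\min}(\Theta(X))$.

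**Definition 1.** The *$k$-point eigenvalue* of $Z$ is
$$\Lambda_k(Z)=\min\{\lambda(S):S\subset Z,\ 1\le\#S\le k\}.$$

Clearly $\Lambda_k$ is nonincreasing in $k$, and $\lambda\le\Lambda_k$.

## 3. Bounds on the smallest eigenvalue

We first describe the reduction used when $\gamma=0$. Suppose that $\overline\Omega\subset\{x_d>0\}$, and put $m=d-1$. Functions in the RKHS are homogeneous of degree $s$. Writing $x=t(z,1)$ with $z\in\mathbb R^m$, we have
$$
f(x)=t^sF(z),\qquad \Delta f(x)=t^{s-2}\mathcal LF(z),\qquad
\mathcal L=\Delta_z+(z\cdot\nabla-s)(z\cdot\nabla-s+1). \tag{2}
$$
The operator $\mathcal L$ is elliptic, with principal symbol $|\xi|^2+(z\cdot\xi)^2$. By Lemma 1 below, $F$ ranges locally over a Sobolev space. Hence $\lambda(X)$ measures the cost of prescribing $F$ at some points and $\mathcal LF$ at others.

In the variable $z$, interior and boundary points can occupy the same region. A close boundary pair can force a large gradient. A function with this gradient must then leave the kernel of $\mathcal L$ somewhere, in order to fit the other boundary points. It can do so cheaply between any $k$ interior points, but not between all points of a fine grid. The first theorem gives the exact cost.

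**Theorem 1 (Networks without bias).** *Let $d\ge3$, $s\ge3$ and $\gamma=0$. Suppose that $\overline\Omega\subset\{x:e^\top x>0\}$ for some unit vector $e$. Put*
$$
\theta_0=2+\frac2{2s-5}\quad(s\ge4),\qquad \theta_0=\min\Big\{5,\frac{d+5}2\Big\}\quad(s=3).
$$

*(i) For every sampling set $X$ and every $k>\binom{d+s-2}{s-1}$,*
$$c\,\Lambda_k(X)^{\theta_0}\le\lambda(X)\le\Lambda_k(X).$$

*(ii) For every sufficiently small $\mu>0$, there is a set $X$ of pairwise non-parallel points such that*
$$
c\,k^{-(2s+d-1)}\mu^2\le\Lambda_k(X)\le C\mu^2\quad\text{for all }k\ge2,\qquad \lambda(X)\le C\mu^{2\theta_0}L.
$$
*Here $L=\log(1/\mu)$ if $d=3$ or $(d,s)=(5,3)$, and $L=1$ otherwise. In particular, $\theta_0$ cannot be lowered for any fixed $k$.*

**Remark 1.** For $\delta$-separated directions, disjoint bump functions give $\lambda(X)\ge c\delta^{2s-1}$ in the setting of Theorem 1. This is an estimate of the classical type [16, 19, 22]. Such estimates see only the closest pair, and they are void when an interior point and a boundary point lie on one ray. In contrast, the lower bound in Theorem 1(i) is positive whenever $\Theta(X)$ is nonsingular.

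For $s=3$, the same bumps show that one interior pair at angular distance $\epsilon$ costs only a factor of order $\epsilon$. The quadratic term for interior pairs in [12, Theorem 1(ii)] therefore does not hold for $s=3$. We do not use that bound.

The next theorem concerns a single operator. For $m\ge1$ and non-integer $\nu>0$, put
$$
\vartheta(m,\nu)=1+\frac{(m-1)(\nu-1)}{\nu(2\nu+m-3)}\quad(\nu>1),\qquad\vartheta(m,\nu)=1\quad(\nu<1).
$$
Note that $1\le\vartheta<2$.

**Theorem 2 (Sobolev kernel matrices).** *Let $m\ge1$, let $\nu>0$ be a non-integer, and put $\vartheta=\vartheta(m,\nu)$ and $D=\binom{m+\lfloor\nu\rfloor}{m}$. Regard points of $\mathbb R^m$ as evaluation functionals on $H^{\nu+m/2}(\mathbb R^m)$.*

*(i) For every set $Z$ of $N$ points and every $k\ge2^D$,*
$$
c\max\Big\{\frac{\Lambda_k(Z)}N,\ \Lambda_k(Z)^{\vartheta}\Big\}\le\lambda(Z)\le\Lambda_k(Z).
$$

*(ii) Let $m\ge2$ and $\nu>1$. For every sufficiently small $\mu>0$ and every $M$ with $C\le M\le\mu^{2-2\vartheta}$, there is a set $Z$ of $N\asymp M$ points such that*
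$$
c\mu^2/k\le\Lambda_k(Z)\le C\mu^2\quad\text{for all }k\ge2,\qquad\lambda(Z)\le C\mu^2/N.
$$
*The diameter of $Z$ tends to zero with $\mu$.*

Thus $\lambda\asymp\Lambda_k$ holds for all sets, with some fixed $k$, exactly when $m=1$ or $\nu<1$. In all other cases both terms in (i) are sharp, and the examples require submatrices of order proportional to $N$.

**Theorem 3 (Networks with bias).** *Let $d\ge3$, $s\ge3$ and $\gamma>0$, and let $\Omega$ be any bounded smooth domain. Put*
$$\theta_1=\max\{\vartheta(d,s-\tfrac52),\ \vartheta(d-1,s-\tfrac12)\}\in(1,2).$$

*(i) There is $k_0=k_0(d,s)$ such that, for every $X$ and every $k\ge k_0$,*
$$c\max\{\Lambda_k(X)/N,\ \Lambda_k(X)^{\theta_1}\}\le\lambda(X)\le\Lambda_k(X).$$

*(ii) For every sufficiently small $\mu>0$, there is a set $X$ of $N\asymp\mu^{2-2\theta_1}$ points with $c\mu^2/k\le\Lambda_k(X)\le C\mu^2$ for all $k\ge2$, and $\lambda(X)\le C\mu^{2\theta_1}$.*

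**Remark 2.** In the setting of Theorem 1, Lemma 1 shows that Theorem 2 applies to each diagonal block of $\Theta(X)$, with $m=d-1$ and $\nu=s-\frac52$ or $\nu=s-\frac12$. Each block therefore has an exponent below $2$, whereas $\theta_0>2$. The excess is caused by the coupling of the two operators.

**Remark 3.** The half-space condition keeps the points away from the origin and from one another's antipodes. We do not determine the exponent for networks without bias when this condition is dropped or when $d=2$. We also do not know whether the logarithm in Theorem 1(ii) is necessary. Unlike those in [12], our constants are not explicit in $d$ and $s$.

## 4. The proofs of Theorems 1, 2 and 3

### 4.1. Preliminaries on Sobolev spaces

Let $\nu>0$ be a non-integer, and put
$$n=\lfloor\nu\rfloor,\qquad\tau=\nu+m/2,\qquad D=\tbinom{m+n}{m}.$$
We write $\|\cdot\|$ for the norm of $H^\tau(\mathbb R^m)$, and $C^\nu$ for the Hölder space $C^{n,\nu-n}(\mathbb R^m)$. Let $J_xF$ be the Taylor polynomial of degree $n$ at $x$, and let $|\nabla^jF|=\max_{|\alpha|=j}|\partial^\alpha F|$. Fix $\chi\in C_c^\infty(B(0,\frac12))$ with $\chi=1$ on $B(0,\frac14)$. We use four standard facts.

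- **(F1)** $\|F\|_{C^\nu}\le C\|F\|$, and $|\nabla^j(F-J_xF)(y)|\le C|y-x|^{\nu-j}\|F\|_{C^\nu}$ for $j\le n$.
- **(F2)** $\|u((\cdot-x)/t)\|\le t^{-\nu}\|u\|$ for $0<t\le1$.
- **(F3)** If the supports of the functions $u_i$ have bounded overlap, then $\|\sum u_i\|^2\le C\sum\|u_i\|^2$. This follows by applying the Cauchy–Schwarz inequality inside the Sobolev–Slobodeckij norm.
- **(F4)** Let $B\subset\mathbb R^m$ be a ball of radius $R$, let $t>m/2$, and let $h\le cR$. If every point of $B$ is within distance $h$ of a zero of $u\in H^t(B)$, then $\|u\|_{L^2(B)}\le Ch^t|u|_{H^t(B)}$, where $|u|_{H^t}$ is the top-order seminorm [17, 1]. By scaling, $C$ does not depend on $R$.

The following identification of the RKHS is of a known kind; compare [2, 4].

**Lemma 1.** *Let $m=d-1\ge2$ and $\nu=s-\frac12$, and let $U\subset\mathbb R^m$ be a ball. As $f$ ranges over the RKHS of $K_d$, the functions $F(z)=f(z,1)$ on $U$ form the space $H^\tau(U)$, and the quotient norm is equivalent to the Sobolev norm. Moreover, $\mathcal L$ maps $H^\tau(U)$ onto $H^{\tau-2}(U)$.*

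*Proof.* Let $\hat\sigma_s(l)$ be the Funk–Hecke coefficients of $\sigma_s$ on $\mathbb S^{d-1}$. They vanish when $l>s$ and $l\equiv s\pmod 2$, and otherwise $|\hat\sigma_s(l)|\asymp(1+l)^{-s-d/2}$; see [2, Appendix D.2] or [12, Lemma 2]. The polar decomposition of the Gaussian and the three-term recurrence for Legendre polynomials give the eigenvalue of $K_d$ on harmonics of degree $l$:
$$
\kappa_l=c_1\hat\sigma_s(l)^2+c_2\,\frac{l\,\hat\sigma_{s-1}(l-1)^2+(l+d-2)\,\hat\sigma_{s-1}(l+1)^2}{2l+d-2},\qquad c_1,c_2>0.
$$
Since $2\tau=2s+d-2$, we have $\kappa_l\le C(1+l)^{-2\tau}$ for all $l$, and $\kappa_l\asymp(1+l)^{-2\tau}$ for $l\not\equiv s$.

Hence the RKHS embeds in $H^\tau(\mathbb S^{d-1})$ and contains, with an equivalent norm, all $H^\tau$ functions of parity $(-1)^{s+1}$. An $H^\tau$ function on a cap smaller than a hemisphere has a bounded extension of this parity. The first claim follows by homogeneity.

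The Laplacian of the $s$-homogeneous extension multiplies harmonics of degree $l$ by $(s-l)(s+l+d-2)$. For $l\not\equiv s$, the modulus of this factor is comparable to $(1+l)^2$. This gives the second claim. $\square$

**Lemma 2.** *Let $0<t\le1$, and let $\zeta$ be supported in $B(x,t)$ with $|\partial^\alpha\zeta|\le C_\alpha t^{-|\alpha|}$ for all $\alpha$. Then*
$$\|\zeta F\|\le C\Big(\|F\|+\sum_{j=0}^nt^{j-\nu}|\nabla^jF(x)|\Big).$$

*Proof.* Let $G(y)=t^{-\nu}F(x+ty)$, so that $\||\xi|^\tau\hat G\|_{L^2}\le C\|F\|$. Split $G=G_0+G_1$ into the frequencies $|\xi|\le1$ and $|\xi|>1$. Then $\|G_1\|\le C\|F\|$.

Since $n+1>\nu$, the Cauchy–Schwarz inequality gives $\|\partial^\alpha G_0\|_\infty\le C_\alpha\|F\|$ for $|\alpha|>n$. By (F1), the derivatives of $G_0$ of order $j\le n$ at the origin are at most $t^{j-\nu}|\nabla^jF(x)|+C\|F\|$. So each derivative of $G_0$ on $B(0,1)$ is bounded by a constant times the right-hand side of the claim. Multiply $G$ by $\zeta(x+t\,\cdot)$ and apply (F2). $\square$

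**Lemma 3.** *There is $\epsilon\in(0,\frac12)$ with the following property. Let $0<\mu\le1$ and $\Lambda_{D+1}(Z)\ge\mu^2$.*

*(a) If $Z$ consists of point evaluations, then every ball of radius $\epsilon\mu^{1/\nu}$ contains at most $D$ of its points.*

*(b) If $\nu>2$ and $Z$ may also contain evaluations of $\mathcal LF$ in a fixed ball $U$, then every ball of radius $\epsilon\mu^{1/(\nu-2)}$ contains at most $D$ of its points, counting both types.*

*Proof.* Suppose that $D+1$ points lie in $B(x,t)$, with $t\le1$. There is a unit vector $w$ such that $\sum w_i\ell_i$ annihilates all polynomials of degree at most $n$. Apply this functional to $F-J_xF$. By (1) and (F1), we get $\mu\le Ct^\nu$ in case (a) and $\mu\le Ct^{\nu-2}$ in case (b). $\square$

### 4.2. Lower bound for networks without bias

In this subsection and the next, $m=d-1$, $\nu=s-\frac12$ and $D=\binom{d+s-2}{s-1}$. After a rotation, $\overline\Omega\subset\{x_d>0\}$. Choose a ball $U$ containing the $z$-coordinates of all points of $\overline\Omega$.

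The factor $t$ in (2) is bounded above and below. By (1) and Lemma 1, we may therefore replace $X$ by the family $Z=Z_I\sqcup Z_B$ of functionals
$$F\mapsto\mathcal LF(z_i)\quad(z_i\in Z_I),\qquad F\mapsto F(z_i)\quad(z_i\in Z_B)$$
on $H^\tau(\mathbb R^m)$. This changes $\lambda$ and every $\Lambda_k$ by at most constant factors.

Let $V$ be the space of functions $p(z,1)$, with $p$ harmonic and homogeneous of degree $s$, multiplied by a fixed cutoff equal to one near $\overline U$. Then $\mathcal Lv=0$ on $U$ for $v\in V$. Any value and gradient at a point of $U$ are attained by some $v\in V$ whose norm is at most $C$ times their size. Indeed, it suffices to combine the real and imaginary parts of $(e^\top x+\mathrm i\,e'^\top x)^s$, where $e$ is the direction of the point and $e'$ runs over unit vectors orthogonal to $e$.

*Proof of Theorem 1(i).* It suffices to treat $k=D+1$ and $\Lambda_k>0$. Put $\mu^2=\min\{\Lambda_k(Z),1\}\asymp\Lambda_k(Z)$ and $r=\mu^{1/(\nu-2)}$. By (1), we must interpolate any data $a$ by a function of norm at most $C\mu^{-\theta_0}|a|$.

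Join two points of $Z$ if their distance is at most $\eta=\epsilon r/(D+1)$. Every connected component $S$ has at most $D$ points. Otherwise it would contain a connected set of $D+1$ points, of diameter less than $\epsilon r$, contrary to Lemma 3(b). The functions
$$\zeta_S=1-\prod_{z\in S}\big(1-\chi((\cdot-z)/\eta)\big)$$
have disjoint supports. Each equals one near $S$ and satisfies the assumptions of Lemma 2 with $t=r$ and any $x\in S$.

By (1), there is an interpolant $F_S$ of the data $a_S$ on $S$ with $\|F_S\|\le\mu^{-1}|a_S|$. If $S$ contains a boundary point $z$, then $|F_S(z)|\le|a_S|$. Otherwise choose any $z\in S$ and subtract an element of $V$ to make $F_S(z)=0$. This preserves the data and increases the norm by at most a constant factor. In both cases, Lemma 2 and (F1) give
$$\|\zeta_SF_S\|\le C\big(r^{-\nu}+r^{1-\nu}\mu^{-1}\big)|a_S|.$$
The sum $\sum_S\zeta_SF_S$ interpolates $a$. By (F3),
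$$
\lambda(Z)^{-1/2}\le C\big(\mu^{-\nu/(\nu-2)}+\mu^{-(2\nu-3)/(\nu-2)}\big). \tag{3}
$$
For $s\ge4$ the second term dominates, and $(2\nu-3)/(\nu-2)=\theta_0$. For $s=3$, (3) gives the exponent $5$.

It remains to prove the exponent $(d+5)/2=3+m/2$ for $s=3$. Now $r=\mu^2$. Since $F$ is Lipschitz and $\mathcal LF$ is $\frac12$-Hölder, (1) shows that boundary points are at least $c\mu$ apart and interior points are at least $cr$ apart, for some $c\le1$.

First interpolate the boundary data by the bumps $\chi((\cdot-z_i)/(c\mu))$, at a cost of $C\mu^{-5/2}|a|$. Each support contains $O(\mu^{-m})$ interior points, and $\mathcal L$ of each bump is $O(\mu^{-2})$. So the remaining interior data have Euclidean norm at most $C\mu^{-2-m/2}|a|$.

Interpolate these data by the disjointly supported functions
$$\chi\big((z-z_i)/(cr)\big)\big(|z-z_i|^2-\beta_i\big),\qquad z_i\in Z_I.$$
Each support contains at most one boundary point $y$. Take $\beta_i=|y-z_i|^2$ if there is one, and $\beta_i=0$ otherwise. These functions vanish on $Z_B$ and have norm at most $Cr^{2-\nu}=C\mu^{-1}$. The value of $\mathcal L$ at the centre is $2(m+|z_i|^2)-6\beta_i\ge1$. The total cost is at most $C\mu^{-3-m/2}|a|$. $\square$

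### 4.3. Sharpness for networks without bias

*Proof of Theorem 1(ii).* The set $U_0$ of $z$-coordinates of points of $\Omega$ is open. Every ray from the origin that meets $\Omega$ also meets $\partial\Omega$. Hence any finite sets $Z_I,Z_B\subset U_0$ arise from sampling points.

Fix $z_0\in U_0$ and $v_0\in V$ with $v_0(z_0)=1$. Put $B_t=B(z_0,t\varrho)$, where $\varrho$ is so small that $\overline B_4\subset U_0$ and $\frac12\le v_0\le2$ on $\overline B_4$. Dividing by $v_0$ removes the zeroth-order term of $\mathcal L$. So on balls inside $B_4$, the Dirichlet problem for $\mathcal L$ is uniquely solvable, and solutions of $\mathcal LH=0$ are bounded by four times their maximum modulus on the boundary [10].

Let $r=\mu^{1/(\nu-2)}$ and $h=\mu^{1/\nu}$, so that $r/h\to0$ as $\mu\to0$. Define
$$
z_*=z_0+\mu e_1,\qquad Y=h\mathbb Z^m\cap(B_3\setminus\overline B_2),\qquad Z_B=\{z_0,z_*\}\cup Y.
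$$
Let $Z_I$ consist of the points of $r\mathbb Z^m\cap B_4$ at distance at least $r$ from $Z_B$. Every point of $B_4$ is within $Cr$ of $Z_I$. The points of $Z$ are distinct, so the sampling points are pairwise non-parallel.

*Step 1: small submatrices.* The pair $z_0,z_*$ gives $\Lambda_2\le C\mu^2$. Now let $S\subset Z$ have at most $k$ points. For each point of $S$, we construct a function of norm at most $Ck^\tau\mu^{-1}$ whose data on $S$ are one at that point and zero elsewhere.

For $z_i\in Z_I$, take a bounded multiple of $\chi((z-z_i)/r)|z-z_i|^2$. Its norm is at most $Cr^{2-\nu}=C\mu^{-1}$.

For $y\in Y$, take a bounded $v\in V$ with $v(y)=1$. Divide $B(y,h/2)\setminus B(y,h/4)$ into $k+1$ concentric shells of equal width. One of the open shells contains no point of $S$. Multiply $v$ by a radial cutoff that drops from one to zero inside this shell. The product is annihilated by $\mathcal L$ at all points of $S$ and vanishes at the other boundary points. Its norm is at most $Ck^\tau h^{-\nu}=Ck^\tau\mu^{-1}$.

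For $z_0$ and $z_*$, choose $v_1\in V$ with $v_1(z_0)=0$ and $\partial_1v_1(z_0)=1$. A combination of $v_0$ and $v_1$ with coefficients $O(\mu^{-1})$ takes the required values at the two points. Cut it off inside an empty shell of $B_2\setminus B_1$.

Summing these functions and using (1), we obtain $\Lambda_k\ge ck^{-2\tau-1}\mu^2$. Here $2\tau+1=2s+d-1$.

*Step 2: the full matrix.* Let $F(z_*)=1$, let $F=0$ on the rest of $Z_B$, and let $\mathcal LF=0$ on $Z_I$. Put $\varepsilon=\mu^{\theta_0}L^{1/2}$. By (1), it suffices to show that $1\le C\varepsilon\|F\|$.

By (F4), $\|\mathcal LF\|_{L^2(B_4)}\le Cr^{\tau-2}\|F\|$. Write $F=F_1+H$ on $B_4$, where $\mathcal LH=0$ and $F_1=0$ on $\partial B_4$. Elliptic regularity [10] gives, for every integer $K$,
$$
\|F_1\|_{H^2(B_4)}\le Cr^{\tau-2}\|F\|,\qquad\|H\|_{C^K(B_{7/2})}\le C_K\|F\|. \tag{4}
$$
Let $G$ be $F_1$ multiplied by a fixed cutoff that is supported in $B_{7/2}$ and equals one on $B_3$. Then $\|G\|_{H^2}\le Cr^{\tau-2}\|F\|$ and $\|G\|\le C\|F\|$. With $t=1+|\xi|$, these two bounds yield
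$$\int t^4\max\{1,rt\}^{2\tau-4}|\hat G(\xi)|^2\,d\xi\le Cr^{2\tau-4}\|F\|^2.$$
By Fourier inversion and the Cauchy–Schwarz inequality,
$$
|G(z_*)-G(z_0)|+\mu\|G\|_\infty\le C\int\min\{1,\mu t\}|\hat G(\xi)|\,d\xi\le Cr^{\tau-2}I^{1/2}\|F\|,
$$
where
$$I=\int_1^\infty\min\{1,\mu t\}^2\,t^{m-5}\max\{1,rt\}^{4-2\tau}\,dt.$$

For $s\ge4$, the inequality $\min\{1,\mu t\}\le\mu t$ gives $I\le C\mu^2r^{2-m}L$. Hence $r^{2\tau-4}I\le C\mu^2r^{2\nu-2}L=C\varepsilon^2$.

For $s=3$, we have $r=\mu^2$ and $r^{2\tau-4}=\mu^{2m+2}$. Split the integral at $1/\mu$ and $1/r$. Up to a constant, $I$ is at most $\mu^2L$, $\mu$, $L$ and $\mu^{8-2m}$ for $m=2$, $m=3$, $m=4$ and $m\ge5$, respectively. Again $r^{2\tau-4}I\le C\varepsilon^2$. Thus in all cases
$$
|G(z_*)-G(z_0)|+\mu\|G\|_\infty\le C\varepsilon\|F\|. \tag{5}
$$

On $Y$ we have $H=-G$. Fix an integer $K\ge\nu\theta_0$, so that $h^K\le\varepsilon$. Near each point of $\partial B_{5/2}$, apply tensor-product Lagrange interpolation on $K^m$ neighbouring nodes of $Y$. By (4) and (5),
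$$\max_{\partial B_{5/2}}|H|\le C\max_Y|H|+Ch^K\|F\|\le C\varepsilon\mu^{-1}\|F\|.$$
The maximum principle and the interior gradient estimate now give $|H(z_*)-H(z_0)|\le C\varepsilon\|F\|$. Together with (5), this yields $1=F(z_*)-F(z_0)\le C\varepsilon\|F\|$. $\square$

### 4.4. Lower bound for Sobolev kernel matrices

We need three lemmas. The first is Fefferman's finiteness principle [6, 7], in the form given in [20, Theorems 1.1 and 1.2].

**Lemma 4.** *Let $E\subset\mathbb R^m$ be finite and $a:E\to\mathbb R$. Suppose that the restriction of $a$ to every set of at most $2^D$ points has an extension of $C^\nu$ norm at most $M$. Then $a$ has an extension of $C^\nu$ norm at most $CM$.*

The second converts Hölder interpolants into Sobolev interpolants. Its proof is a version of Whitney's construction [23].

**Lemma 5.** *Let $E\subset\mathbb R^m$ be finite and $\phi\in C^\nu$. There is $\tilde\phi\in H^\tau$ that equals $J_z\phi$ near each $z\in E$ and satisfies $\|\tilde\phi\|\le C(\#E)^{1/2}\|\phi\|_{C^\nu}$.*

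*Proof.* Assume $\|\phi\|_{C^\nu}=1$. For each $i\ge0$, let $\{\psi_Q\}$ be a standard smooth partition of unity for the dyadic cubes of side $l_Q=2^{-i}$, with $\operatorname{supp}\psi_Q\subset2Q$. Let $\mathcal D_i$ be the set of these cubes for which $2Q$ meets $E$. For $Q\in\mathcal D_i$, choose $z_Q\in E\cap2Q$ and put $P_Q=J_{z_Q}\phi$. Define
$$
\tilde\phi=\sum_{Q\in\mathcal D_0}\psi_QP_Q+\sum_{i\ge0}u_i,\qquad
u_i=\sum_{Q\in\mathcal D_i}\psi_Q\sum_{Q'\in\mathcal D_{i+1}}\psi_{Q'}(P_{Q'}-P_Q).
$$
Since $E$ is finite, $u_i=0$ for large $i$. Near $z\in E$, the sum telescopes to $J_z\phi$. The first sum has squared norm at most $C\#E$.

Let $\delta_Q=\operatorname{diam}(E\cap4Q)$. By (F1), the term of $u_i$ indexed by $Q$ has derivatives of order $j$ bounded by $C_j\,l_Q^{\nu-j}(\delta_Q/l_Q)^{\nu-n}$. Put $K=\lfloor\tau\rfloor+1$ and $w_i(\xi)=2^{2i\tau}+2^{2i(\tau-K)}|\xi|^{2K}$. The bounds for $j=0$ and $j=K$ give
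$$\int w_i|\hat u_i|^2\,d\xi\le C\sum_{Q\in\mathcal D_i}(\delta_Q/l_Q)^{2(\nu-n)}.$$
Since $\sum_iw_i(\xi)^{-1}\le C(1+|\xi|)^{-2\tau}$, the Cauchy–Schwarz inequality yields
$$
\Big\|\sum_iu_i\Big\|^2\le C\sum_i\sum_{Q\in\mathcal D_i}(\delta_Q/l_Q)^{2(\nu-n)}. \tag{6}
$$

To bound this sum, order $E$ so that each $z_j$ is a point farthest from its predecessors. Let $\Delta_j$ be its distance from them, with $\Delta_1=\infty$. For every $t>0$, each point of $E$ is within $t$ of some $z_j$ with $\Delta_j>t$.

If $\delta_Q>0$, apply this with $t=\delta_Q/4$ to two points that realize $\delta_Q$. The two resulting points are distinct. The later one, $z_j$, satisfies $\delta_Q/4<\Delta_j\le3\delta_Q/2$ and lies within $Cl_Q$ of $Q$. Assign $Q$ to $j$. Each $j$ receives boundedly many cubes of each side $l\ge c\Delta_j$ and no smaller ones. Each such cube contributes at most $C(\Delta_j/l)^{2(\nu-n)}$. Summing these geometric series bounds (6) by $C\#E$. $\square$

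The third lemma is a covering estimate in the spirit of [24]. For $\nu>1$, define
$$\rho_\phi(x)=\max_{1\le j\le n}|\nabla^j\phi(x)|^{1/(\nu-j)}.$$

**Lemma 6.** *Let $\nu>1$. There is $\eta_0>0$ with the following property. If $\|\phi\|_{C^\nu}\le1$ and $0<r\le t\le\eta_0\rho_\phi(x_0)$, then the set $\{|\phi|\le r^\nu\}\cap B(x_0,t)$ can be covered by $C(t/r)^{m-1}$ balls of radius $r$.*

*Proof.* We start with a claim in one variable. Let $g\in C^j$ satisfy $1\le|g^{(j)}|\le M$ on an interval, and let $l>0$. Then $\{|g|\le l|g'|\}$ is covered by $C$ intervals of length at most $Cl$, where $C=C(j,M)$.

This is clear for $j=1$. For $j\ge2$, apply the claim to $g'$ with $2l$ in place of $l$, and remove the resulting intervals. On each remaining interval, $|g'|>2l|g''|$. So $q=g/g'$ satisfies $q'=1-qg''/g'\ge\frac12$ wherever $|q|\le l$. Hence $\{|q|\le l\}$ is an interval of length at most $4l$, which proves the claim.

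Now let $\rho_0=\rho_\phi(x_0)$, and let $j$ attain the maximum in its definition. By Taylor's theorem, the derivatives of order $j$ vary by at most $C\eta_0^{\nu-n}\rho_0^{\nu-j}$ on $B(x_0,2t)$. The form $e\mapsto\partial_e^j\phi(x_0)$ has size comparable to $\rho_0^{\nu-j}$ on a spherical cap of fixed radius. For small $\eta_0$, we can therefore choose unit vectors $e_1,\dots,e_m$, with determinant bounded away from zero, such that $|\partial_{e_i}^j\phi|\asymp\rho_0^{\nu-j}$ on $B(x_0,2t)$.

Apply the claim along the lines parallel to each $e_i$. By Fubini's theorem, for any constant $A$, the set
$$E_A=\{x\in B(x_0,2t):|\phi(x)|\le Ar|\nabla\phi(x)|\}$$
has measure at most $C_A\,rt^{m-1}$.

Let $z\in B(x_0,t)$ satisfy $|\phi(z)|\le r^\nu$, and put $M_z=\max_{1\le i\le n}r^i|\nabla^i\phi(z)|$. Then
$$M_z\ge cr^j\rho_0^{\nu-j}\ge c\,\eta_0^{n-\nu}r^\nu.$$
For small $\eta_0$, the Taylor remainder on $B(z,r)$ is thus negligible compared with $M_z$. So $|\phi|\le CM_z$ on this ball. By the equivalence of norms on polynomials, $r|\nabla\phi|\ge cM_z$ on a sub-ball of radius $cr$. For a fixed $A$, the set $E_A\cap B(z,r)$ therefore has measure at least $cr^m$. It follows that a $2r$-separated set of such points $z$ has at most $C(t/r)^{m-1}$ elements, which proves the lemma. $\square$

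*Proof of Theorem 2(i).* It suffices to treat $k=2^D$, which is at least $D+1$. Put $\mu^2=\min\{\Lambda_k(Z),1\}\asymp\Lambda_k(Z)$ and $r=\mu^{1/\nu}$. By (1), (F1) and Lemma 4, any data $a$ on $Z$ have an interpolant $F$ with
$$
\|F\|_{C^\nu}\le C_0\mu^{-1}\|a\|_\infty,\qquad C_0\ge1. \tag{7}
$$
Lemma 5 then gives $\lambda\ge c\mu^2/N$.

If $\nu<1$, then $D=1$, and Lemma 3(a) shows that the points are $cr$-separated. Disjoint bumps give $\lambda\ge cr^{2\nu}=c\mu^2$. From now on let $\nu>1$, and put
$$
R=r^{(m-1)/(2\nu+m-3)}\in[r,1],\qquad\text{so that}\qquad (R/r)^{(m-1)/2}=R^{1-\nu}=\mu^{1-\vartheta}. \tag{8}
$$

*Step 1: a length scale.* Let $\Gamma$ be the set of functions $\phi$ with $\|\phi\|_{C^\nu}\le1$ and $|\phi|\le r^\nu$ on $Z$. Define
$$\bar\rho(x)=\sup_{\phi\in\Gamma}\rho_\phi(x),\qquad\rho(x)=\min\{R,\max\{r,\bar\rho(x)\}\}.$$
Taylor's theorem gives $\rho_\phi(y)\le C_1(\rho_\phi(x)+|x-y|)$ for some $C_1\ge1$, and $\rho$ inherits this inequality. Hence $\rho(y)\asymp\rho(x)$ whenever $|x-y|\le\rho(x)/(2C_1)$.

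Fix $\eta=\min\{\eta_0,1/C_1\}/4$. Choose points $x_i\in Z$ one at a time, each outside the previously chosen balls $B_i=B(x_i,\eta\rho_i)$, where $\rho_i=\rho(x_i)$. Stop when $Z$ is covered. If several of the balls $2B_i$ contain a common point, then their radii are comparable and their centres are separated at that scale. So the balls $2B_i$ have bounded overlap.

*Step 2: the number of points in a ball.* We claim that
$$
\#(Z\cap2B_i)\le C(\rho_i/r)^{m-1}\le C(R/r)^{m-1}. \tag{9}
$$
By Lemma 3(a), a ball of radius $r$ contains boundedly many points of $Z$. This proves (9) when $2\eta\rho_i<r$. Otherwise $\rho_i>r$, so some $\phi\in\Gamma$ has $\rho_\phi(x_i)\ge\rho_i/2$. Since $Z\subset\{|\phi|\le r^\nu\}$, Lemma 6 with $t=2\eta\rho_i$ proves (9).

*Step 3: interpolation.* Partition $Z$ into sets $Z_i\subset B_i$. Given data $a$, let $a_i$ equal $a$ on $Z_i$ and zero on the rest of $Z$. Let $F_i$ interpolate $a_i$ on all of $Z$ and satisfy (7). If $a_i\ne0$, then $\mu F_i/(C_0\|a_i\|_\infty)\in\Gamma$.

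Apply Lemma 5 to $F_i$ and $E=Z\cap2B_i$ to obtain $\tilde F_i$. Put
$$G_i=\chi\big((\cdot-x_i)/(4\eta\rho_i)\big)\,\tilde F_i.$$
This function is supported in $2B_i$ and interpolates $a_i$ on all of $Z$. By Lemmas 2 and 5 and (9),
$$
\|G_i\|\le C\mu^{-1}(R/r)^{(m-1)/2}\|a_i\|_\infty+C\sum_{j=0}^n\rho_i^{j-\nu}|\nabla^jF_i(x_i)|.
$$
Since $x_i\in Z$, the term $j=0$ is at most $r^{-\nu}\|a_i\|_\infty=\mu^{-1}\|a_i\|_\infty$. If $\rho_i<R$, then $\bar\rho(x_i)\le\rho_i$, so each term with $j\ge1$ is at most $C_0\mu^{-1}\|a_i\|_\infty$. If $\rho_i=R$, then (7) bounds each of these terms by $C_0R^{1-\nu}\mu^{-1}\|a_i\|_\infty$.

By (8), it follows that $\|G_i\|\le C\mu^{-\vartheta}\|a_i\|_\infty$. The sum $\sum_iG_i$ interpolates $a$, and by (F3) its norm is at most $C\mu^{-\vartheta}|a|$. Thus $\lambda\ge c\mu^{2\vartheta}$. $\square$

### 4.5. Sharpness for Sobolev kernel matrices

*Proof of Theorem 2(ii).* Put $r=\mu^{1/\nu}$, so that $\mu/r\to0$ as $\mu\to0$. Put $R=rM^{1/(m-1)}$. The assumption $M\le\mu^{2-2\vartheta}$ means that $R$ is at most the value in (8). Hence $R\to0$ and $R^{\nu-1}\le M^{-1/2}$. Define
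$$
Z=\big\{(r\beta,(-1)^{\beta_1}\mu):\beta\in\mathbb Z^{m-1},\ |r\beta|<R\big\}\cup\{(0,-\mu)\}.
$$
Then $N\asymp M$, and the pair $(0,\pm\mu)$ gives $\Lambda_2\le C\mu^2$.

Let $a$ be data on a set $S$ of at most $k$ points, with $|a|=1$, extended by zero to $Z$. The function
$$F_0(z)=\frac{a(0,\mu)-a(0,-\mu)}{2\mu}\,z_m\,\chi(z)$$
has norm at most $C/\mu$ and is bounded by one on $Z$. The residual $a-F_0$ takes the same value at the two points $(0,\pm\mu)$. We can therefore interpolate it on $S$ by at most $k$ of the disjoint bumps $\chi((z-(r\beta,0))/r)$, with bounded coefficients. By (F2) and (F3), the cost is at most $C\sqrt k/\mu$. Thus $\Lambda_k\ge c\mu^2/k$.

Now let $F=1$ at $(0,-\mu)$ and $F=0$ on the rest of $Z$. For $y\in\mathbb R^{m-1}$, put
$$
g(y)=\frac{F(y,-\mu)-F(y,\mu)}{2\mu}=-\frac1{2\mu}\int_{-\mu}^{\mu}\partial_mF(y,t)\,dt.
$$
Then $g(0)=1/(2\mu)$ and $\|g\|_{C^{\nu-1}}\le C\|F\|$.

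The traces $F(\cdot,\pm\mu)$ have norm at most $C\|F\|$ in $H^{\nu+(m-1)/2}(\mathbb R^{m-1})$. One vanishes at the grid points with $\beta_1$ even, and the other at those with $\beta_1$ odd. Applying (F4) to each trace on $B=B(0,R)\subset\mathbb R^{m-1}$, we get
$$\|g\|_{L^2(B)}\le C\mu^{-1}r^{\nu+(m-1)/2}\|F\|=Cr^{(m-1)/2}\|F\|.$$
Compare $g$ with its Taylor polynomial at the origin and use the equivalence of norms on polynomials. This gives
$$
\frac1{2\mu}\le CR^{-(m-1)/2}\|g\|_{L^2(B)}+CR^{\nu-1}\|g\|_{C^{\nu-1}}\le CM^{-1/2}\|F\|.
$$
By (1), $\lambda\le C\mu^2/N$. $\square$

### 4.6. Networks with bias

*Proof of Theorem 3.* By Lemma 1 in dimension $d+1$, the RKHS on $\Omega$ is $H^\tau(\Omega)$ with $\tau=s-\frac12+\frac d2$. The map $F\mapsto(\Delta F,F|_{\partial\Omega})$ is an isomorphism from $H^\tau(\Omega)$ onto $H^{\tau-2}(\Omega)\times H^{\tau-1/2}(\partial\Omega)$ [14, Chapter 2]. Hence
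$$
w^\top\Theta(X)w\asymp\Big\|\sum_{x_i\in X_I}w_i\delta_{x_i}\Big\|^2_{H^{\tau-2}(\Omega)^*}+\Big\|\sum_{x_i\in X_B}w_i\delta_{x_i}\Big\|^2_{H^{\tau-1/2}(\partial\Omega)^*}.
$$
So $\lambda(X)$ and $\Lambda_k(X)$ are each comparable to the smaller of the corresponding quantities for these two Sobolev kernel matrices.

Theorem 2 applies to the interior matrix with $(m,\nu)=(d,s-\frac52)$. For the boundary matrix, take a finite partition of unity $\{\zeta_j\}$ subordinate to charts of $\partial\Omega$. Choose cutoffs $\zeta_j'$ supported in the same charts and equal to one on $\operatorname{supp}\zeta_j$. For points in $\operatorname{supp}\zeta_j'$, the boundary matrix is spectrally equivalent to the matrix of Theorem 2 with $(m,\nu)=(d-1,s-\frac12)$. Interpolate $\zeta_ja$ at these points, multiply by $\zeta_j'$, and sum over $j$. This transfers Theorem 2(i) to $\partial\Omega$. Part (i) follows, with $k_0$ the larger of the two thresholds in Theorem 2.

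For (ii), take the example of Theorem 2(ii) with $M=\mu^{2-2\theta_1}$. Place it in a ball inside $\Omega$ or in a chart of $\partial\Omega$, according to which exponent equals $\theta_1$. Add one fixed point of the other type. Its diagonal entry is comparable to one, so the estimates are unchanged. $\square$
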